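# How fast and how often must Nesterov's coefficients change? Sharp limits on transitions between the convex and strongly convex regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum schedules that pass from the convex to the strongly convex Nesterov coefficients attain both accelerated rates at once. Their growth is restricted by a condition that comes from a Lyapunov proof, and they change the coefficients at every iteration. We determine how much of this is necessary. We consider methods whose output is a prescribed nonnegative combination of gradients, with unlimited memory and an arbitrary deterministic query rule. The total weight of the first $p$ gradients is at most $2A_p$ times the worst-case distance ratio, where $A_p$ is the Lyapunov weight of the classical transition. This inequality is exact for every $p$, every later iteration and every strong convexity parameter. It leads to the optimal methods of period $p$. In the convex case their error is asymptotic to $p/(8A_pk)$, and in the strongly convex case we find the least possible cumulative distance. Finally, with $m$ stages of constant coefficients and condition number $\kappa$, the best constant in the combined rate is $\kappa^{1/m}$, up to the squared logarithm of this quantity. A bounded constant requires $\Theta(\log\kappa)$ stages, even when the weights may have either sign.

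**Keywords:** Nesterov acceleration; transition parameters; lower complexity bounds; periodic methods; restarts

## 1 Introduction

### 1.1 Problem setting and motivation

Let $\mathcal H$ be an infinite-dimensional real Hilbert space. We study the problem
$$\min_{x\in\mathcal H}\Phi(x),\qquad \Phi\in\mathcal F_\mu ,$$
where $0\le\mu<1$ and $\mathcal F_\mu$ consists of the $\mu$-strongly convex functions that have a $1$-Lipschitz gradient and a minimizer $x^*$. The normalization $L=1$ loses no generality. We write $\Phi^*=\Phi(x^*)$ and $\kappa=1/\mu$.

He and Fang [10] analyze the two-state scheme
$$z_{k+1}=z_k-\theta_{k+1}\bigl(\nabla\Phi(y_k)+\mu(z_k-y_k)\bigr),\qquad x_{k+1}=x_k+\frac{z_{k+1}-x_k}{\theta_{k+1}},\tag{1.1}$$
in which $y_k$ is a suitable convex combination of $x_k$ and $z_k$. Their parameters increase from $1$ to $\sqrt\kappa$ subject to
$$\theta_{k+1}^2-\theta_{k+1}\le(1-\mu\theta_{k+1})\theta_k^2 .\tag{1.2}$$
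For a large family of such transitions they obtain
$$\Phi(x_k)-\Phi^*\le B\,\|x_0-x^*\|^2\min\bigl\{(k+1)^{-2},\,(1-\sqrt\mu)^k\bigr\},\tag{1.3}$$
with $B$ bounded as $\mu\downarrow0$. Equality in (1.2) gives the rule of Chambolle and Pock [4], whose continuous counterpart appears in [12, 14]. The Lyapunov weight of this equality branch is the increasing sequence defined by
$$A_0=0,\qquad (A_j-A_{j-1})^2=A_j(1+\mu A_j).\tag{1.4}$$
For $\mu=0$ one has $A_j=t_j^2\sim j^2/4$, where $t_j$ is Nesterov's classical sequence.

These results give sufficient conditions. To use the transition as a design parameter, as [10] proposes, one also needs to know what is necessary. Is the growth restriction (1.2) a real obstruction or a feature of one proof? What is the best that can be done if the coefficients repeat with period $p$, as in restart schemes and cyclic step sizes? How many times must the coefficients change for (1.3) to hold?

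### 1.2 Averaging methods

We answer these questions in a class much larger than (1.1).

**Definition 1.1.** An *averaging method* consists of a deterministic query rule and prescribed weights $c_{k,j}\ge0$ for $1\le j\le k$. The query $y_j$ may be any function of $x_0$ and the earlier answers $(\Phi(y_i),\nabla\Phi(y_i))_{i<j}$. The output after $k$ queries is
$$x_k=x_0-\sum_{j=1}^kc_{k,j}\,g_j,\qquad g_j:=\nabla\Phi(y_j)-\mu(y_j-x_0).\tag{1.5}$$

We set
$$S_{k,p}=\sum_{j=1}^{p}c_{k,j},\qquad S_k=S_{k,k},\qquad d_k=\sup\frac{\|x_k-x^*\|}{\|x_0-x^*\|},\qquad \varepsilon_k=\sup\frac{\Phi(x_k)-\Phi^*}{\|x_0-x^*\|^2}.$$
The suprema run over all $\Phi\in\mathcal F_\mu$, all minimizers $x^*$ and all $x_0\ne x^*$.

When $\mu S_k\le1$, the point (1.5) minimizes a nonnegative combination of $\|x-x_0\|^2$ and the quadratic lower models of $\Phi$ at the queries. This is the structure behind estimate sequences [17]. The class contains (1.1), gradient descent with steps in $[0,1/\mu]$, the optimized gradient method OGM [11] and the information-theoretic exact method ITEM [19]. Restarts and prescribed averages of these methods also belong to it. For $\mu=0$ it contains every Nesterov or heavy-ball scheme with prescribed nonnegative steps and momenta.

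### 1.3 Known lower bounds and their limitations

When the coefficients are unrestricted, the exact minimax errors are known. Drori [5] proved that OGM is optimal on convex functions. Drori and Taylor [7] proved that ITEM is optimal for the distance, and Drori [6] treated the objective value on strongly convex functions. These results do not quantify the cost of restricting the time dependence of the coefficients.

Such restrictions have mostly been studied for constant coefficients. Arjevani and Shamir [2] rule out rates $\mathcal O(k^{-\alpha})$ with $\alpha>1$ for stationary methods that store a fixed number of points. Their model allows signed coefficients, and their result concerns only the exponent. Mohammadi, Samuelson and Jovanović [15] find transient growth of order $\sqrt\kappa$ for the standard two-step methods. Yarotsky [21] shows that stationary methods with infinite memory can accelerate on quadratics.

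For gradient descent without momentum, Grimmer [9] improves the constant in the $\mathcal O(1/k)$ rate by using periodic step sizes. The papers [13, 20] derive anytime lower bounds from the overshoot caused by long steps. We know of no earlier determination of the optimal periodic method with memory, or of the number of coefficient changes needed for (1.3).

### 1.4 Contributions and organization

- **An exact speed limit (Theorems 2.3–2.5).** Every averaging method satisfies
$$S_{k,p}\le2A_p\,d_k\qquad(1\le p\le k).$$
One method attains equality for all $p$ and $k$ simultaneously. Thus the equality branch of (1.2) determines how much weight any averaging method can place on its early gradients.

- **The optimal periodic methods (Theorems 3.1 and 3.2).** Over averaging methods of period $p$,
$$\min\sum_{n\ge1}d_{np}=\frac1{2\mu A_p}\quad(\mu>0),\qquad\qquad \inf\,\limsup_{k\to\infty}k\varepsilon_k=\frac p{8A_p}\quad(\mu=0).$$
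Both values are achieved, the second in the limit, by restarting from the auxiliary state. Carrying momentum from one period to the next improves neither value.

- **The number of coefficient changes (Theorems 4.1 and 4.2).** For averaging methods that query their own iterates and have $m$ stages of constant coefficients, the best $B$ in (1.3) lies between $c\Lambda/\log^2\Lambda$ and $C\Lambda$, where $\Lambda=\kappa^{1/m}\ge2$. For weights of arbitrary sign, the least number of stages that yields (1.3) with a given large $B$ is $\Theta(1+\log\kappa/\log B)$.

The hard functions come from the zero-chain family of Drori and Taylor [7]. The new ingredient is a member of this family whose first $p$ shifted gradients have the same component in one fixed direction, whatever the queries are. Large early weights then carry the output past the minimizer, and no later query can pull it back.

Section 2 proves the speed limit. Section 3 treats periodic coefficients and Section 4 piecewise constant ones. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

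## 2 A speed limit for transitions

Put $\ell=1-\mu$, $a_0=0$, $a_j=A_j-A_{j-1}$ and $M_j=1+2\mu A_j$. The sequence $a_j$ is increasing, and (1.4) gives
$$\ell a_j^2=a_jM_{j-1}+a_{j-1}^2,\qquad M_j^2=1+4\mu a_j^2 .\tag{2.1}$$

### 2.1 A chain with a constant force

Let $\gamma,\zeta\in\mathbb R^p$ have positive entries, and set $\gamma_{p+1}=\zeta_{p+1}=0$. Suppose that
$$\gamma_j(\ell\zeta_j-\gamma_j)\ge(\gamma_{j+1}+\mu\zeta_{j+1})\zeta_{j+1},\qquad 1\le j\le p.\tag{2.2}$$
With $\mathbf e_j$ the coordinate vectors, define
$$u_j=\gamma_j\mathbf e_j-\mu\sum_{l>j}\zeta_l\mathbf e_l\quad(j\le p),\qquad u_{p+1}=0,\qquad \Delta_i=\operatorname{conv}\{u_1,\dots,u_i\},$$
and
$$\phi(x)=\max_{h\in\Delta_{p+1}}\Bigl\{\langle h,x\rangle-\frac{\|h\|^2}{2\ell}\Bigr\}.\tag{2.3}$$
The maximizer is $\nabla\phi(x)$, and it is the projection of $\ell x$ onto $\Delta_{p+1}$. Hence $\phi$ is convex and $\ell$-smooth, and $\phi\ge0=\phi(0)$.

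The next lemma is the zero-chain property of [7, Theorem 4] in the form we need.

**Lemma 2.1.** *If $i\le p$ and $x_l=\zeta_l$ for all $l\ge i$, then $\nabla\phi(x)\in\Delta_i$.*

*Proof.* Let $h$ be the projection of $\ell x$ onto $\Delta_i$, and put $w=\ell x-h$. Then $\langle u_j-h,w\rangle\le0$ for $j\le i$.

We have $h_l=-\mu\zeta_l$ for $l>i$ and $h_i\le\gamma_i$. Therefore $w_l=\zeta_l$ for $l>i$, and $w_j\ge\ell\zeta_j-\gamma_j$ for $j\ge i$. For $i\le j\le p$, condition (2.2) gives
$$\langle u_j-u_{j+1},w\rangle=\gamma_jw_j-(\gamma_{j+1}+\mu\zeta_{j+1})\zeta_{j+1}\ge0 .$$
Thus $\langle u_j-h,w\rangle\le0$ for every $j\le p+1$, and $h$ is also the projection onto $\Delta_{p+1}$. ∎

The resisting oracle of Nemirovsky and Yudin [16] extends this to any deterministic query rule. For a linear isometry $E:\mathbb R^p\to\mathcal H$, let $x^*=x_0-E\zeta$ and
$$\Phi(x)=\frac\mu2\|x-x^*\|^2+\phi\bigl(E^\top(x-x^*)\bigr).\tag{2.4}$$
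This function belongs to $\mathcal F_\mu$ and is minimized at $x^*$.

Choose $E\mathbf e_i$ after the query $y_i$, orthogonal to the earlier columns and to $y_1-x_0,\dots,y_i-x_0$. By Lemma 2.1,
$$\nabla\Phi(y_i)=\mu(y_i-x_0)+E(\mu\zeta+h)\quad\text{for some }h\in\Delta_i .$$
The vector $\mu\zeta+h$ is supported on the first $i$ coordinates. Hence the value and the gradient at $y_i$ depend only on the columns already chosen, and the construction is consistent. Identifying $\mathbb R^p$ with its image, we obtain
$$h_j:=\nabla\Phi(y_j)-\mu(y_j-x^*)\in\Delta_p\quad(j\le p),\qquad h_j\in\Delta_{p+1}\quad(j>p).\tag{2.5}$$

We now choose the parameters of the chain.

**Lemma 2.2.** *There are vectors $\gamma,\zeta,v\in\mathbb R^p$ with positive entries and a number $\sigma>0$ such that (2.2) holds with equality and*
$$\|\zeta\|=\|v\|=1,\qquad \langle v,u_j\rangle=\sigma\quad(1\le j\le p),\qquad 1+\langle v,\zeta\rangle=2A_p\sigma .$$

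*Proof.* Fix $\sigma>0$ and put $P_p=0$, $Q_p=\sigma$. For $j=p,\dots,1$ define
$$\gamma_j=\sqrt{\frac{\ell Q_j+M_{j-1}P_j}{2\ell a_j-M_{j-1}}},\qquad \zeta_j=\frac{P_j+\gamma_j^2}{\ell\gamma_j},\qquad v_j=\frac{Q_j}{\gamma_j},$$
$$P_{j-1}=(\gamma_j+\mu\zeta_j)\zeta_j,\qquad Q_{j-1}=(\gamma_j+\mu\zeta_j)v_j .$$
All these numbers are positive, because $\ell a_j\ge M_{j-1}$ by (2.1).

Both sides of (2.2) equal $P_j$. Also $\langle v,u_p\rangle=\sigma$, and $\langle v,u_j-u_{j+1}\rangle=\gamma_jv_j-Q_j=0$ for $j<p$.

The definition of $\gamma_j$ is equivalent to
$$v_j=2a_j\gamma_j-M_{j-1}\zeta_j .\tag{2.6}$$
Squaring and using (2.1), we get
$$v_j^2-\zeta_j^2=4a_j^2\gamma_j^2-4(\ell a_j^2-a_{j-1}^2)\gamma_j\zeta_j+4\mu a_{j-1}^2\zeta_j^2=4\bigl(a_{j-1}^2P_{j-1}-a_j^2P_j\bigr).$$
The sum over $j$ vanishes, since $a_0=P_p=0$. Hence $\|v\|=\|\zeta\|$. The three vectors are proportional to $\sqrt\sigma$, so we can choose $\sigma$ to make both norms equal to $1$.

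Finally, (2.6) says that $v+\zeta=2\sum_ja_ju_j$. Taking the inner product with $v$ gives the last identity. ∎

### 2.2 The speed limit

From now on $\delta:=\langle v,\zeta\rangle>0$, so that $1+\delta=2A_p\sigma$.

**Theorem 2.3.** *Let $0\le\mu<1$. Every averaging method satisfies*
$$S_{k,p}\le2A_p\,d_k\qquad\text{for all }1\le p\le k.\tag{2.7}$$

*Proof.* With $h_j=\nabla\Phi(y_j)-\mu(y_j-x^*)$, formula (1.5) reads
$$x_k-x^*=(1-\mu S_k)(x_0-x^*)-\sum_{j\le k}c_{k,j}h_j .$$
For $\Phi=\frac\mu2\|\cdot-x^*\|^2$ all the $h_j$ vanish, so
$$|1-\mu S_k|\le d_k .\tag{2.8}$$

Now take the function (2.4) with the parameters of Lemma 2.2. By (2.5), $\langle v,h_j\rangle=\sigma$ for $j\le p$ and $\langle v,h_j\rangle\ge0$ for $j>p$. Since the weights are nonnegative,
$$d_k\ge-\langle v,x_k-x^*\rangle\ge\sigma S_{k,p}-\delta(1-\mu S_k)\ge\sigma S_{k,p}-\delta d_k .$$
Thus $\sigma S_{k,p}\le(1+\delta)d_k=2A_p\sigma d_k$. ∎

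When $\mu=0$, a large distance need not mean a large objective value. The next theorem shows that the same limit nevertheless governs the objective.

**Theorem 2.4.** *Let $\mu=0$. Every averaging method satisfies*
$$\varepsilon_k\ge\frac1{4S_k+2}.\tag{2.9}$$
*If $\varepsilon_k\to0$, then for every $p\ge1$*
$$\limsup_{k\to\infty}\frac{S_{k,p}}{\sqrt{4S_k\varepsilon_k}}\le2A_p .\tag{2.10}$$

*Proof.* For (2.9) we use the Huber example of [8]. Let $x^*=0$, $\|x_0\|=1$ and $\Phi(x)=\max_{|t|\le\eta}\{t\langle x_0,x\rangle-t^2/2\}$. Then $\Phi(x_k)\ge\eta(1-\eta S_k)-\eta^2/2$. Take $\eta=1/(2S_k+1)$.

For (2.10), fix $\rho>0$. Since $\mu=0$, we have $u_j=\gamma_j\mathbf e_j$ and $\gamma_jv_j=\sigma$. Hence $\zeta'=\zeta+\rho v$ also satisfies (2.2). Apply the resisting oracle with $\zeta'$, and take $x^*$ as the origin.

For $\eta>0$, define $\Phi_\eta$ on $\mathcal H$ by (2.3), with $\Delta_{p+1}$ enlarged to $\operatorname{conv}(\Delta_{p+1}\cup\{-\eta v\})$. This function belongs to $\mathcal F_0$ and has its minimum value $0$ at the origin.

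The first $p$ queries of the original run satisfy
$$\langle h_i,y_i-h_i\rangle\ge\langle u_p,y_i-h_i\rangle\ge\gamma_p(\zeta_p'-\gamma_p)=\rho\sigma>0 .$$
So there is $\eta_0>0$ such that $\langle-\eta v-h_i,y_i-h_i\rangle\le0$ for all $i\le p$ and $\eta\le\eta_0$. For such $\eta$, the vector $h_i$ is still the maximizer at $y_i$. The first $p$ queries and answers are therefore the same for $\Phi_\eta$.

All later gradients have $v$-component at least $-\eta$. Moreover $\Phi_\eta(x)\ge-\eta\langle v,x\rangle-\eta^2/2$ and $\|\zeta'\|\le1+\rho$. Hence
$$(1+\rho)^2\varepsilon_k\ge\eta\bigl(\sigma S_{k,p}-\delta-\rho-\eta S_k\bigr)-\frac{\eta^2}2 .$$

By (2.9), $S_k\to\infty$ and $\liminf4S_k\varepsilon_k\ge1$. For large $k$ we may thus take $\eta=\sqrt{\varepsilon_k/S_k}$, which tends to $0$. This gives
$$\sigma\limsup_{k\to\infty}\frac{S_{k,p}}{\sqrt{4S_k\varepsilon_k}}\le\delta+\rho+\frac{1+(1+\rho)^2}2 .$$
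Let $\rho\downarrow0$ and use $1+\delta=2A_p\sigma$. ∎

### 2.3 Sharpness

Starting from $z_0=w_0=x_0$, consider
$$y_j=\frac{a_{j-1}^2w_{j-1}+a_jM_{j-1}z_{j-1}}{\ell a_j^2},\qquad w_j=y_j-\nabla\Phi(y_j),\qquad M_jz_j=M_{j-1}z_{j-1}+2a_j\bigl(\mu y_j-\nabla\Phi(y_j)\bigr).\tag{2.11}$$
This is ITEM [19], written in terms of the sequence (1.4). For $\mu=0$ it is OGM [11] without its special last step. The distance estimate below is due to Taylor and Drori [19], and we include a proof in the present notation.

**Theorem 2.5.** *With outputs $x_k=z_k$, the scheme (2.11) is an averaging method with $c_{k,j}=2a_j/M_k$ and $d_k=1/M_k$. It attains equality in (2.7) for all $1\le p\le k$.*

*Proof.* The last update can be written as $M_j(z_j-x_0)=M_{j-1}(z_{j-1}-x_0)-2a_jg_j$. This gives the weights, and $S_{k,p}=2A_p/M_k$.

By (2.1) the scheme commutes with translations, so let $x^*=0$. The function $\varphi=\Phi-\Phi^*-\frac\mu2\|\cdot\|^2$ is convex and $\ell$-smooth, with minimum value $\varphi(0)=0$. Put $h_j=\nabla\varphi(y_j)$ and $\psi_j=\ell\varphi(y_j)-\frac12\|h_j\|^2\ge0$. Then $w_j=\ell y_j-h_j$. The standard inequality
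$$\varphi(y')\ge\varphi(y)+\langle\nabla\varphi(y),y'-y\rangle+\tfrac1{2\ell}\|\nabla\varphi(y')-\nabla\varphi(y)\|^2$$
gives $\psi_j\le\langle h_j,w_j\rangle$ and, for $j\ge2$, $\psi_j-\psi_{j-1}\le\langle h_j,w_j-w_{j-1}\rangle$.

Combine these with the multipliers $a_j^2-a_{j-1}^2$ and $a_{j-1}^2$, setting $\psi_0=0$:
$$a_j^2\psi_j-a_{j-1}^2\psi_{j-1}\le a_jM_{j-1}\langle h_j,z_{j-1}\rangle-a_j^2\|h_j\|^2=\tfrac14\bigl(\|M_{j-1}z_{j-1}\|^2-\|M_jz_j\|^2\bigr).$$
Summation yields $d_k\le1/M_k$. Theorem 2.3 gives the reverse inequality. ∎

**Remark 2.6.** For $p=k$, inequalities (2.7) and (2.8) give $d_k\ge1/M_k$, which is the bound of [7] for this class. The new information is the range $p<k$: no later iterations can make up for excessive weight on the early gradients. The sign condition cannot be removed from (2.7), since one could query $x_0$ twice and use the weights $t$ and $-t$.

## 3 Periodic coefficients

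An averaging method has *period $p$* if $c_{k+p,j+p}=c_{k,j}$ for all $j\le k$. Its memory may be unbounded, and nothing is assumed about its queries. Periodicity gives
$$S_{np}-S_{(n-1)p}=S_{np,p},\qquad n\ge1,\tag{3.1}$$
where $S_0=0$. The speed limit for the first period therefore controls the progress made in every period.

### 3.1 The strongly convex regime

**Theorem 3.1.** *Let $0<\mu<1$. Every averaging method of period $p$ satisfies*
$$\sum_{n\ge1}d_{np}\ge\frac1{2\mu A_p}.$$
*Equality holds for the scheme (2.11) restarted from $z_p$ after every $p$ steps.*

*Proof.* Assume that the sum is finite. Then $S_{np}\to1/\mu$ by (2.8). By (3.1) and (2.7),
$$\frac1\mu=\sum_{n\ge1}S_{np,p}\le2A_p\sum_{n\ge1}d_{np}.$$
The restarted scheme has nonnegative weights of period $p$. By Theorem 2.5 it satisfies $d_{np}\le M_p^{-n}$, and $\sum_{n\ge1}M_p^{-n}=1/(2\mu A_p)$. ∎

This quantifies the early-stage loss that motivates transitions. From (1.4) we get $\sqrt{A_j}-\sqrt{A_{j-1}}\le\sqrt{1+\mu A_j}$, and hence $A_p\le p^2(1+\mu A_p)$. Thus $A_p\le2p^2$ when $p^2\le\kappa/2$. For such $p$, an accelerated bound $d_k\le De^{-k\sqrt\mu/2}$ for all $k$ forces
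$$D\ge\frac{\sqrt\kappa}{8p}.$$
A prefactor independent of $\kappa$ requires a period of order at least $\sqrt\kappa$.

### 3.2 The convex regime

**Theorem 3.2.** *Let $\mu=0$ and $p\ge1$. Over all averaging methods of period $p$,*
$$\inf\,\limsup_{k\to\infty}k\,\varepsilon_k=\frac p{8A_p}.$$

*Proof. Lower bound.* Suppose that $\limsup k\varepsilon_k<p\beta$ for a finite $\beta$. Then $\varepsilon_{np}\le\beta/n$ for large $n$. Put $r_n=\sqrt{S_{np}}$. By (2.9), $r_n^2\ge n/(4\beta)-1/2$ for large $n$. By (3.1) and (2.10),
$$0\le r_n^2-r_{n-1}^2\le(4A_p+o(1))\,r_n\sqrt{\beta/n}.$$
In particular $r_{n-1}/r_n\to1$. Dividing by $r_n+r_{n-1}$ gives $r_n-r_{n-1}\le(2A_p+o(1))\sqrt{\beta/n}$. Summing, we obtain $r_n\le(4A_p+o(1))\sqrt{\beta n}$.

The two bounds on $r_n$ imply $1/(4\beta)\le16A_p^2\beta$, that is, $\beta\ge1/(8A_p)$.

*The method.* Fix $0<\omega<1$. Run (2.11) with the relaxed update $z_j=z_{j-1}-2\omega a_jg_j$, and restart from $z_p$ every $p$ steps. The relaxation interpolates between Nesterov's method and OGM; see [18]. Let $Z_n$ and $W_n$ be the points $z_p$ and $w_p$ of the $n$th cycle, with $Z_0=x_0$ and $W_n=x_0$ for $n\le0$.

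The output at time $k$ is the mean of $W_{n-J+1},\dots,W_n$, where $n=\lfloor k/p\rfloor$ and the integer $J$ is fixed below. This is an averaging method of period $p$.

*One cycle.* The function $\Phi$ is the Moreau envelope of a proper lower semicontinuous convex function $F$ [3, Chapter 18]. In particular $\Phi\le F$, $F(x^*)=\Phi^*$ and $g_j\in\partial F(w_j)$. Recall that $A_j=a_j^2$. For $u\in\operatorname{dom}F$, the subgradient inequality gives
$$A_jF(w_j)-A_{j-1}F(w_{j-1})-a_jF(u)\le a_j\langle g_j,z_{j-1}-u\rangle-a_j^2\|g_j\|^2,$$
where the term containing $A_0$ is omitted. After multiplication by $2\omega$, the right side equals
$$\tfrac12\|z_{j-1}-u\|^2-\tfrac12\|z_j-u\|^2-2\omega(1-\omega)a_j^2\|g_j\|^2 .$$

The vector $Z_n-W_n$ is a fixed linear combination of the gradients of the cycle. Summing over the cycle, with $T=2\omega A_p$, we therefore find $K=K(p,\omega)\ge1$ such that
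$$T\bigl(F(W_n)-F(u)\bigr)\le\tfrac12\|Z_{n-1}-u\|^2-\tfrac12\|Z_n-u\|^2-\tfrac1{2K}\|Z_n-W_n\|^2 .\tag{3.2}$$

*Many cycles.* We use a moving comparison point, an idea of Zamani and Glineur [22]. Take $J\ge(1+K)/(2-2\omega)$. Fix $N\ge1$ and put
$$\tau_n=\frac1{J+2\omega(N-n)}\quad(n\le N),\qquad U_1=x^*,\qquad U_{n+1}=(1-\tau_n)U_n+\tau_nW_n .$$
For $n<N$, the choice of $J$ gives $(1-\tau_n)^2+K\tau_n^2\le1-2\omega\tau_n=\tau_n/\tau_{n+1}$. By the Cauchy–Schwarz inequality,
$$\tau_{n+1}\|Z_n-U_{n+1}\|^2\le\tau_n\bigl(\|Z_n-U_n\|^2+K^{-1}\|Z_n-W_n\|^2\bigr).$$
Convexity gives $F(U_{n+1})\le F(U_n)+\tau_n(F(W_n)-F(U_n))$. Together with (3.2) for $u=U_n$, these inequalities show that
$$TF(U_n)+\frac{\tau_n}2\|Z_{n-1}-U_n\|^2$$
is nonincreasing for $1\le n\le N$.

Now average (3.2) over $n=N,\dots,N+J-1$ with $u=U_N$, and note that $\tau_N=1/J$. The mean $\bar W$ of these $J$ points satisfies
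$$\Phi(\bar W)-\Phi^*\le F(U_N)-\Phi^*+\frac{\tau_N}{2T}\|Z_{N-1}-U_N\|^2\le\frac{\|x_0-x^*\|^2}{4\omega A_p\bigl(J+2\omega(N-1)\bigr)} .$$
Hence $\limsup k\varepsilon_k\le p/(8\omega^2A_p)$. Let $\omega\uparrow1$. ∎

**Remark 3.3.** The optimal constant is $1/8$ for $p=1$, about $0.0955$ for $p=2$, and asymptotic to $1/(2p)$. The restart point matters. Restarting Nesterov's method from its primal iterate gives each cycle the total weight $A_p^{-1}\sum_{j\le p}a_jA_j\sim A_p/2$. By (2.9), its constant is at least $4-o(1)$ times the optimum as $p\to\infty$.

## 4 Piecewise constant coefficients

In this section $\mu>0$, and the method queries its own iterates: $y_{k+1}=x_k$ for $k\ge0$. We call such a method *closed*.

An interval of integers $(a,b]$ is a *stage* if $c_{k,j}$ depends only on $k-j$ for $a<j\le k\le b$. A method has *$m$ stages* if the positive integers can be partitioned into $m$ such intervals. An interval on which a linear recursion keeps its coefficients fixed is a stage, whatever its memory. Weights that link different stages are not required to follow any pattern, so a switch may restart or recombine the stored vectors.

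### 4.1 The sharp exponent

**Theorem 4.1.** *Let $\Lambda=\kappa^{1/m}\ge2$. Let $B_m$ be the infimum of the constants $B$ for which some closed averaging method with $m$ stages satisfies (1.3) for all $\Phi\in\mathcal F_\mu$ and all $k\ge0$. Then*
$$c\,\frac{\Lambda}{\log^2\Lambda}\le B_m\le C\Lambda .$$
*The lower bound uses only the estimate $\varepsilon_k\le B/(k+1)^2$.*

*Proof of the lower bound.* Since $\varepsilon_0=1/2$, we may replace $B$ by $4B$ and assume $B\ge2$. Put $\bar S_k=\max\{1,S_1,\dots,S_k\}$. We claim that every finite stage $(a,b]$ satisfies
$$\min\{\bar S_b,\kappa\}\le CB\log^2\!B\cdot\bar S_a .\tag{4.1}$$
We have $d_k\le\sqrt{2\varepsilon_k/\mu}\to0$, so $S_k\to\kappa$ by (2.8). The claim therefore gives $\kappa\le(CB\log^2B)^m$, which implies the lower bound.

To prove the claim, set
$$n=\bigl\lceil\bar S_a^{1/2}\bigr\rceil,\qquad N^2=\tfrac12\min\{\bar S_b,\kappa\},\qquad\lambda=\frac1{2N^2}.$$
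We may assume $N\ge2n$. Then $\mu\le\lambda\le1/8$. Let $\tau\in(a,b]$ be the first index with $S_\tau>N^2$.

Both test functions below lead to a scalar recursion
$$w_0=0,\qquad w_k=\sum_{j\le k}c_{k,j}\bigl(\chi_j-(\lambda-\mu)w_{j-1}\bigr).\tag{4.2}$$
If $\chi_1=\dots=\chi_k=1$ and $k\le\tau$, induction gives
$$0\le w_{j-1}\le S_{j-1}\le N^2,\qquad\tfrac12\le\chi_j-(\lambda-\mu)w_{j-1}\le1\qquad(j\le k).\tag{4.3}$$

*Step 1: a bound on $\tau$.* Take $\Phi(x)=\frac\lambda2\|x-x_0\|^2+\langle\mathbf e,x-x_0\rangle$ with $\|\mathbf e\|=1$. Then $w_k=\langle\mathbf e,x_0-x_k\rangle$ satisfies (4.2) with $\chi\equiv1$. The minimizer corresponds to $w=2N^2$, while $w_{\tau-1}\le N^2$. Hence $\varepsilon_{\tau-1}\ge\lambda/8$, and so
$$\tau\le4\sqrt B\,N .$$

*Step 2: a chain that stays hidden until the stage begins.* Let $\phi$ be the function (2.3) for the parameter value $\mu=0$, with coordinates numbered $0,\dots,n$ and
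$$\gamma_0=1,\quad\zeta_0=2n^2+1,\qquad\gamma_i=\sqrt n,\quad\zeta_i=(n+1-i)\sqrt n\quad(1\le i\le n).$$
This $\phi$ does not depend on $\zeta$. Condition (2.2) holds, and it continues to hold if $\zeta_0$ is decreased by at most $n^2$. Set
$$x_0=\zeta,\qquad\Phi(x)=\tfrac\lambda2\|x-x_0\|^2+\tfrac12\phi(x),\qquad v=(1/\gamma_i)_{i=0}^n .$$
Then $\Phi\in\mathcal F_\mu$ and $\|v\|=\sqrt2$. The sequence $w_k=2\langle v,x_0-x_k\rangle$ satisfies (4.2) with $\chi_j=\langle v,\nabla\phi(y_j)\rangle\in[0,1]$.

Suppose that $k\le a$ and that $\nabla\phi(y_j)=\mathbf e_0$ for all $j\le k$. Then $x_k=\zeta-\frac12w_k\mathbf e_0$ with $0\le w_k\le S_k\le n^2$. Lemma 2.1, applied with the decreased $\zeta_0$, gives $\nabla\phi(y_{k+1})=\mathbf e_0$. So the first $a+1$ gradients involve only coordinate $0$. By the same lemma, each further query reveals at most one new coordinate. Thus $\chi_j=1$ for all $j\le a+n$.

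Since $\Phi(x^*)\le\Phi(0)$, we have $\|x_0-x^*\|\le\|\zeta\|\le4n^2$. The $\lambda$-strong convexity of $\Phi$ and Step 1 give, for $1\le k\le\tau$,
$$|w_k|\le8\sqrt2\,n^2\Bigl(1+\frac{2\sqrt BN}k\Bigr)\le\frac\Omega k,\qquad\Omega:=70\,n^2\sqrt B\,N .$$

*Step 3: the case $\tau<a+n$.* If $\tau\ge n$, then (4.3) gives $N^2/2\le S_\tau/2\le w_\tau\le\Omega/n$. If $\tau<n$, apply Step 2 with $(0,\tau)$ in place of $(a,n)$. This gives $N^2/2\le70\,\tau\sqrt BN$. In both cases $N\le140\sqrt B\,n$.

*Step 4: the case $\tau\ge a+n$.* For $a+n\le k\le\tau$, relations (4.2) and (4.3) give
$$\frac12\sum_{j\le a+n}c_{k,j}\le\frac\Omega k+\lambda\sum_{a+n<j\le k}c_{k,j}\frac\Omega{j-1}.\tag{4.4}$$
Sum this over $k=a+n$ and over all $k\in\{\tau,\tau-n,\tau-2n,\dots\}$ with $k\ge a+n$.

On the left, the lags $k-j$ with $a<j\le a+n$ cover $\{0,\dots,\tau-a-1\}$. The term $k=\tau$ also supplies $\sum_{j\le a}c_{\tau,j}$. Since $(a,b]$ is a stage, the left sides add up to at least $S_\tau/2$.

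On the right, the reciprocals of any progression with difference $n$ in $[n,\tau]$ add up to at most $H=(1+\log(\tau/n))/n$. The first terms therefore contribute at most $2\Omega H$. Grouping the other terms by the lag $k-j$ bounds their sum by $\lambda\Omega HS_\tau$. Thus
$$\tfrac12S_\tau\le2\Omega H+\lambda\Omega HS_\tau .$$
Since $S_\tau>N^2$, this yields $N^2\le5\Omega H$, and hence
$$\frac Nn\le350\sqrt B\Bigl(1+\log\frac{4\sqrt BN}n\Bigr).$$
It follows that $N/n\le C\sqrt B\log B$. As $n^2\le4\bar S_a$, this proves (4.1). ∎

*Proof of the upper bound.* We use decreasing regularization, as in Allen-Zhu and Hazan [1]. Let $\|x_0-x^*\|=1$ and $\lambda_i=\Lambda^{-i}$. For $1\le i\le m$ put
$$\Psi_i=\Phi+\frac{\lambda_i-\mu}2\|\cdot-x_0\|^2,\qquad L_i=1+\lambda_i-\mu,\qquad\alpha_i=\sqrt{\lambda_i/L_i}.$$
The function $\Psi_i$ is $\lambda_i$-strongly convex and $L_i$-smooth, and $\Psi_m=\Phi$.

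Stage $i$ runs Nesterov's constant-momentum method on $\Psi_i$. It starts with $w=z=x$ equal to the current iterate and repeats
$$z\leftarrow(1-\alpha_i)z+\alpha_i\Bigl(x_0-\frac g{\lambda_i}\Bigr),\qquad w\leftarrow(1-\alpha_i)w+\alpha_iz,\qquad x\leftarrow\frac{w+\alpha_iz}{1+\alpha_i},$$
where $g=\nabla\Phi(x)-\mu(x-x_0)$. These are convex combinations, so we obtain a closed averaging method with $m$ stages.

Let $x_i^*$ minimize $\Psi_i$, with value $\Psi_i^*$. The energy $\mathcal E=\Psi_i(w)-\Psi_i^*+\frac{\lambda_i}2\|z-x_i^*\|^2$ contracts by the factor $1-\alpha_i$ at each step; see [17] or [10, Theorem 3.2]. Initially $\mathcal E\le2(\Psi_i(x)-\Psi_i^*)$. Smoothness and strong convexity give
$$\Psi_i(x)-\Psi_i^*\le2(\Psi_i(w)-\Psi_i^*)+L_i\|x-w\|^2\le2\mathcal E+\lambda_i\|z-w\|^2\le6\mathcal E .$$

Suppose that stage $i$ starts with $\Psi_i(x)-\Phi^*\le\lambda_{i-1}$, which is true for $i=1$. Since $0\le\Psi_i^*-\Phi^*\le(\lambda_i-\mu)/2$, after $t$ steps we have
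$$\Phi(x)-\Phi^*\le\Psi_i(x)-\Phi^*\le\frac{\lambda_i-\mu}2+12\lambda_{i-1}(1-\alpha_i)^t .\tag{4.5}$$
For $i<m$, end the stage after $\lceil\alpha_i^{-1}\log(24\Lambda)\rceil$ steps. The right side is then at most $\lambda_i$. Since $\Psi_{i+1}\le\Psi_i$, the hypothesis passes to the next stage.

Stage $i<m$ ends at a time $k_i\le C\lambda_i^{-1/2}\log\Lambda$, and we put $k_0=0$. For $k=k_{i-1}+t$ in stage $i$, inequality (4.5) gives
$$(k+1)^2\varepsilon_k\le C\log^2\Lambda+C\lambda_{i-1}\,t^2e^{-\alpha_it}\le C\Lambda .$$
Here we used that the first term of (4.5) vanishes for $i=m$. Finally, $k_{m-1}\le C\sqrt\kappa$ and $\alpha_m=\sqrt\mu\le2^{-1/2}$. So (4.5) also gives $\varepsilon_k\le C(1-\sqrt\mu)^k$ for all $k$. ∎

### 4.2 Weights of arbitrary sign

Negative weights can cancel the effect of early gradients, and (4.4) is then unavailable. A different argument, based on the commutativity of convolution, shows that the order of the number of stages is unchanged. With real weights, closed methods of the form (1.5) are exactly the fixed-step first-order methods.

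**Theorem 4.2.** *Let a closed method of the form (1.5) have real weights and $m$ stages. If $\varepsilon_k\le B/(k+1)^2$ for all $k$, where $B\ge2$, then $\kappa\le(CB^{12})^m$.*

*Proof.* We claim that if $a\ge1$ and $r\ge2$ are integers, $b=r^4a\le\sqrt\kappa$, and $(a,b]$ is a stage, then $r\le CB^{3/2}$. Within $[1,\sqrt\kappa]$, each stage then multiplies the iteration count by at most $CB^6$, and the theorem follows.

We work on a line, with $x_0=0$ and $\Phi'(w)=\lambda w-\chi(w)$. Such a function extends to $\mathcal H$ by adding $\frac\lambda2\|\cdot\|^2$ on the orthogonal complement. The iterates satisfy (4.2) with $\chi_j=\chi(w_{j-1})$. Solving this triangular system gives
$$w_k=\sum_{j\le k}K_{k,j}\chi_j .$$
Here $K_{k,j}$ is a polynomial in $\lambda$ of degree at most $k-j$. It involves only weights whose indices lie between $j$ and $k$, so inside a stage it depends only on $k-j$.

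*Quadratics.* Let $w_k^\infty$ be the iterates for $\chi\equiv1$. For $\mu\le\lambda\le1$ the hypothesis gives
$$|\lambda w_k^\infty-1|\le\frac{\sqrt{2B/\lambda}}k .\tag{4.6}$$
If $k\le\sqrt\kappa$, it follows that $|w_k^\infty|\le(1+\sqrt{2B})k^2$ for $\lambda\in[k^{-2},1]$. By the extremal property of Chebyshev polynomials, passing to $[0,1]$ increases this bound by a factor of at most $\bigl(\frac{k+1}{k-1}\bigr)^{k-1}\le e^2$. For $k=1$ the polynomial is constant. Hence
$$|w_k^\infty|\le20\sqrt B\,k^2\qquad(0\le\lambda\le1,\ k\le\sqrt\kappa).\tag{4.7}$$

Fix $\lambda=32B/b^2\ge\mu$. We may assume $\lambda\le1/2$, since otherwise $r^8<64B$ and the claim holds. The right side of (4.6) now equals $b/(4k)$.

*A force that switches off.* For an integer $1\le n\le b$, let $D=20\sqrt Bn^2$ and
$$\chi(w)=\min\bigl\{1,(2-w/D)_+^3\bigr\},\qquad\Phi(w)=\frac\lambda2w^2+\int_w^\infty\chi .$$
Then $\Phi\in\mathcal F_\mu$, its minimizer lies in $[0,2D]$, and $\Phi^*\le2\lambda D^2$. By (4.7) and induction, $\chi_j=1$ for $j\le n$.

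Since $\Phi(w)\ge\frac D4\chi(w)^{4/3}$, the hypothesis gives $\frac D4\chi_j^{4/3}\le2\lambda D^2+4BD^2/j^2$. Strong convexity gives $|w_j|\le2D(1+b/(4j))$. Therefore, for $1\le j\le b$,
$$\chi_j\le CB^{9/8}(n/j)^{3/2},\qquad\lambda|w_j|\le\frac{CB^{3/2}n^2}{bj}.\tag{4.8}$$

*Comparison of two runs.* Let $(w,\chi)$ correspond to $n=a$ and $(\tilde w,\tilde\chi)$ to $n=ra$. For $j\in(a,b]$ put $j'=a+b+1-j$. Write $K_{k-j}$ for the kernel on the stage, and set it to zero at negative lags. With all sums taken over $(a,b]$,
$$\sum_j(1-\tilde\chi_j)(w_{j'}^\infty-w_{j'})=\sum_{i,j}K_{a+b+1-i-j}(1-\chi_i)(1-\tilde\chi_j)=\sum_j(1-\chi_j)(w_{j'}^\infty-\tilde w_{j'}).$$
Rearranging gives
$$\sum_j(\tilde\chi_j-\chi_j)\,\lambda w_{j'}^\infty=\lambda\sum_j\bigl[(1-\chi_j)\tilde w_{j'}-(1-\tilde\chi_j)w_{j'}\bigr].$$
We estimate the parts of this identity by (4.6) and (4.8).

- The right side is at most $CB^{3/2}a\,r^{-2}\log r$.
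- For $j\le b/2$ we have $\lambda w_{j'}^\infty\in[\frac12,\frac32]$. These terms of the left side add up to at least $\frac12(r-1)a-CB^{9/8}a$.
- For $j>b/2$ we have $|\tilde\chi_j-\chi_j|\le CB^{9/8}r^{-9/2}$, while $\sum_j\lambda|w_{j'}^\infty|\le Cb\log r$. These terms contribute at most $CB^{9/8}a\,r^{-1/2}\log r$ in absolute value.

Dividing by $a$, we conclude that $r\le CB^{3/2}$. ∎

**Corollary 4.3.** *There is an absolute constant $B_0$ such that, for $\kappa\ge2$ and $B\ge B_0$, the least number of stages with which a fixed-step method can satisfy (1.3) at its query points is*
$$\Theta\Bigl(1+\frac{\log\kappa}{\log B}\Bigr).$$

*Proof.* The lower bound is Theorem 4.2. For the upper bound, use the method of Theorem 4.1 with $m=\lceil\log\kappa/\log(B/C)\rceil$, where $C$ is the constant in its guarantee. If $B\ge4C$, then $2\le\kappa^{1/m}\le B/C$. ∎

**Remark 4.4.** The guarantees in [10] are stated at the points $y-\nabla\Phi(y)$ rather than at the queries $y$. If $\Phi$ is $\frac14$-smooth, then
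$$\Phi(y-\nabla\Phi(y))-\Phi^*\ge\Phi(y)-\Phi^*-\|\nabla\Phi(y)\|^2\ge\tfrac12(\Phi(y)-\Phi^*).$$
After rescaling, the lower bounds of this section therefore apply to such guarantees too, with $8B$ and $\kappa/4$ in place of $B$ and $\kappa$.

## 5 Conclusion

The growth restriction on transition parameters reflects a real obstruction. Twice the Lyapunov weight of the equality branch is the exact limit on the early weights of every averaging method, in the convex and strongly convex regimes alike. This limit identifies the optimal periodic methods. A transition must also be gradual. A single switch between two constant choices loses a factor of about $\sqrt\kappa$ in the combined rate, and on the order of $\log\kappa$ switches are necessary and sufficient to lose only a constant.

The lower bounds carry over to composite problems, which contain the smooth ones. The matching methods were analyzed here only for smooth objectives. Three points remain open: the factor $\log^2\Lambda$ in Theorem 4.1, the sharp exponent in Theorem 4.2, and the optimal periodic method when negative weights are allowed.
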